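# Convergence and cost of a self-calibrating probabilistic solver for initial value problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filtering ODE solver of Schober, Särkkä and Hennig re-estimates its diffusion at every step and selects its own mesh. Their order theorem covers neither feature: it concerns the twice integrated Wiener prior, a fixed step and the steady state. We analyze the solver with both features, for the $q$-times integrated Wiener prior and every $q$. The calibrated filter converges with order $q$ on all meshes with bounded step growth, although a filter with constant diffusion can diverge on such meshes. For $q=2$ and meshes of bounded variation, it has order three without any steady-state assumption. With step size control at tolerance $\epsilon$, on every analytic problem, the solver terminates with global error $O(\epsilon)$ after $O(\epsilon^{-1/q})$ evaluations, rejected steps included. Adding two rate limits gives an adaptive solver of order $q+1$ for every $q$.

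**Keywords.** Initial value problems · Kalman filtering · calibration · step size control · probabilistic numerics

## 1 Introduction

A numerical solver can be read as an inference procedure, which estimates an unknown solution from finitely many evaluations. Schober, Särkkä and Hennig [9] turned this reading into a practical solver for initial value problems (IVPs): a Kalman filter whose prior is the $q$-times integrated Wiener process, IWP($q$). Their main theorem identifies its mean as a third-order Nordsieck method, provided that $q=2$, the step is fixed and the filter is in its steady state.

The algorithm they benchmark does more. It estimates the diffusion from each new residual and uses the same residual to accept, reject and resize steps. The gains then depend nonlinearly on the numerical errors and need not settle. The authors of [9] note that their theorem does not apply to this algorithm. To our knowledge, the later convergence theory [4, 11] does not apply either.

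In this paper, we prove convergence and cost bounds for the adaptive algorithm, for every $q\ge1$.

- The calibrated filter has global order $q$ on every mesh with bounded step growth. On meshes of bounded variation, it has order $q+1$ if $q\le2$ (Theorem 1).
- With step size control, the global error is $O(\epsilon)$. The number of evaluations is $\epsilon^{-1/q}\int|y^{(q+1)}|^{1/q}$ up to constant factors, whenever $y^{(q+1)}$ has only zeros of finite order (Theorem 2).
- Limiting the growth of the step and the decay of the diffusion gives order $q+1$ in the number of evaluations, for every $q$ (Corollary 2).

### 1.1 Problem description

We seek $y:[0,T]\to\mathbb R^d$ with given $y(0)$ and

$$y'(t)=f(t,y(t)).\tag{1}$$

The function $f$ is continuous and $L$-Lipschitz in its second argument, and $y\in C^{q+1}$. We use the maximum norm $|\cdot|$ and write $g=y'$ and $M_p=\max_t|g^{(p)}(t)|$.

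A mesh $0=t_0<\dots<t_N\le T$ has steps $h_n=t_n-t_{n-1}$ and largest step $\bar h$. Our only requirement is

$$h_{n+1}\le\eta h_n\tag{2}$$

for a fixed, arbitrarily large $\eta>1$. Standard controllers enforce (2). We impose no lower bound on $h_{n+1}/h_n$, because repeated rejections give none a priori.

Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $q,\eta$ and the parameter $\Lambda$ below. In Section 4 they may also depend on $\mu,\rho,p$. Constants $K$ may depend on the problem and all fixed parameters, but never on the mesh or the tolerance. State vectors are indexed from zero.

## 2 From the steady state to the adaptive algorithm

Table 1 summarizes the guarantees closest to ours. Kersting, Sullivan and Hennig [4] prove local order $q+1$ for general $q$, and global convergence for $q=1$. Tronarp, Särkkä and Hennig [11] prove global order $q$ under a time-invariant prior for the maximum a posteriori (MAP) estimate, which is computed by iterated smoothing. Bosch, Hennig and Tronarp [1] extend the calibration of [9]. They and Krämer and Hennig [5] observe high orders experimentally.

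**Table 1.** Order and convergence results for filtering-based solvers

| Work | Estimator | $q$ | Local calibration? | Step control? |
|---|---|---|---|---|
| Schober et al. [9] | steady-state filter | $1,2$ | × | × |
| Kersting et al. [4], global result | filter | $1$ | × | × |
| Tronarp et al. [11] | MAP | all | × | × |
| This paper | filter and smoother | all | ✓ | ✓ |

For adaptive Runge–Kutta codes, convergence as the tolerance tends to zero was studied by Stuart [10] and by Lamba and Stuart [6]. A central difficulty there is that an error estimate can be small by accident. Section 4.1 deals with the same difficulty.

### 2.1 The state-space model and its filter

Each component of $y$ has its own IWP($q$) model for the state $(Y,Y',\dots,Y^{(q)})$, with diffusion $\sigma_n^2$ on $I_n=[t_{n-1},t_n]$. For $0\le i,j\le q$, put

$$\mathbf A(h)_{ij}=\mathbb I_{i\le j}\frac{h^{j-i}}{(j-i)!},\qquad \mathbf Q(h)_{ij}=\frac{h^{2q+1-i-j}}{(2q+1-i-j)(q-i)!(q-j)!}.$$

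As in [1], and as proposed in [9, Sec. 3.2], we start from the exact derivatives: $\mathbf m_0=(y(0),\dots,y^{(q)}(0))^\top$ and $\mathbf C_0=0$. One step reads

$$\begin{aligned}
\mathbf m_n^-&=\mathbf A(h_n)\mathbf m_{n-1},\qquad z_n=f(t_n,(\mathbf m_n^-)_0),\qquad r_n=z_n-(\mathbf m_n^-)_1,\\
\mathbf C_n^-&=\mathbf A(h_n)\mathbf C_{n-1}\mathbf A(h_n)^\top+\sigma_n^2\mathbf Q(h_n),\qquad S_n=(\mathbf C_n^-)_{11},\\
\mathbf k_n&=\mathbf C_n^-\mathbf e_1/S_n,\qquad \mathbf m_n=\mathbf m_n^-+\mathbf k_nr_n,\qquad \mathbf C_n=\mathbf C_n^--S_n\mathbf k_n\mathbf k_n^\top .
\end{aligned}\tag{3}$$

We set $\mathbf k_n=0$ if $S_n=0$. Only the evaluation of $f$ couples the components. The diffusion is chosen after $r_n$ is known, and we describe it by the *scale*

$$a_n=\sigma_n\,\mathbf Q(h_n)_{11}^{1/2}\asymp\sigma_nh_n^{q-1/2}.\tag{4}$$

Let $\hat y_n(t)$ be the posterior mean of $Y(t)$ after $n$ steps. It is the smoother for $t<t_n$, the filter at $t_n$, and the prediction for $t>t_n$. With $h_0=h_1$ and $t_n^+=\min(t_n+\eta h_n,T)$, we measure all three errors by

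$$\mathcal E_n=\max_{0\le j\le n}\ \max_{0\le t\le t_j^+}|\hat y_j(t)-y(t)|,\qquad \mathcal E_{-1}=0.\tag{5}$$

### 2.2 Calibration assumptions

**Definition 1.** Let $\Lambda\ge1$. A run of (3) is *calibrated* if, for every step $n$ and component $i$,

$$|r_{n,i}|\le a_{n,i}\le\Lambda\max_{k\le n}|r_k|.\tag{6}$$

We usually suppress the component index. The local maximum likelihood (ML) rule of [9, Sec. 4] is exactly $a_n=|r_n|$ in each component.

Multiplying all scales by one constant leaves the means unchanged. The shared diffusion of [1, Eq. (21)] is therefore covered with $\Lambda=\sqrt d$. We also consider the componentwise *rate-limited rule*, with fixed $\kappa\ge0$:

$$a_n=\max\{|r_n|,\ e^{-\kappa h_n}a_{n-1}\},\qquad a_0=0.\tag{7}$$

### 2.3 Two examples

One might hope to prove stability for arbitrary diffusions, but this fails at $q=3$. Take $h=1$ and let $\sigma_n/\sigma_{n-1}\to\infty$. The gain entries for $(Y',Y'',Y''')$ tend to $(1,5/2,10/3)$. With zero data, the last two states are then propagated by

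$$\begin{pmatrix}-3/2&-1/4\\-10/3&-2/3\end{pmatrix},$$

which has the eigenvalue $(-13-\sqrt{145})/12<-2$.

One might instead compare with a constant diffusion. Under (2), this fails already at $q=2$. The mechanism is the one behind the divergence of cubic spline interpolation on geometric meshes [2, 7].

**Proposition 1.** *Let $q=2$, $\sigma_n\equiv1$ and $\eta=5$, the growth limit used in [9]. For each $h\le1/4$, there is an IVP with $T=L=1$ and $M_2\le1$ for which $\mathcal E_N$ is unbounded over the meshes satisfying (2) with $\bar h=h$.*

*Proof.* Let $y_1'''=(1-t/h)_+$ with zero initial data. Consider the system in which $y_1'$ is prescribed as the resulting function of $t$, and $y_2'=y_1$, $y_2(0)=0$. Take $h_1=h$ and $h_{j+2}=5^{j-k}h$ for $0\le j\le k$, and continue with steps $h$.

The first gain is $(3h/8,1,3/(2h))$. In the first component it produces $\mathbf m_1=(h^3/8,h^2/3,h/2)$, which is exact. This component stays exact because $y_1$ is quadratic after $t_1$. The second component thus receives $z_0=z_1=0$ and $z_n=y_1(t_n)$ for $n\ge2$.

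For that component, put $s_n=r_n/h_n$ and $\zeta_n=(z_n-z_{n-1})/h_n$. Induction in (3) gives

$$(\mathbf C_n)_{22}=\frac{h_n(2-\chi_n)}6,\qquad(\mathbf m_n)_2=\zeta_n+\chi_ns_n,\qquad s_{n+1}=\zeta_{n+1}-\zeta_n-\chi_ns_n,$$

where $\chi_1=1/2$ and $\chi_n=h_n/(2h_n+(2-\chi_{n-1})h_{n-1})\in(0,1/2]$.

We have $s_2=\zeta_2\ge5^kh^2/8$ and $0\le\zeta_n\le1$ for $n\ge3$. Moreover, $\chi_n\ge5/12$ for $3\le n\le k+2$. Hence

$$|s_{k+2}|\ge(5/12)^{k-1}(5^kh^2/8-1)-2\longrightarrow\infty\qquad(k\to\infty).$$

The increment $hz_{k+2}+h^2(\mathbf m_{k+2})_2/2$ predicted for the next step is therefore unbounded. ∎

A convergence proof must therefore use the dependence of the diffusion on the residuals.

## 3 Classical analysis for the calibrated method

Calibration keeps every residual within one predictive standard deviation. We show that this forces the mean to stay close to local polynomial interpolants of the data. We then bound the scales themselves.

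### 3.1 On the connection to polynomial interpolation

Fix a calibrated run and one component, and regard the mesh and the $\sigma_n$ as given numbers. Extend the mesh to the left with steps $h_1$ and to the right with steps $h_N$, setting $\sigma_n=0$ there. By (2),

$$h_n\lesssim h_k\qquad(k\le n\le k+q).\tag{8}$$

Extend $g$ to $t<0$ by its Taylor polynomial $P$ of degree $q-1$ at zero, and set $z_n=g(t_n)$ for $n\le0$. Let $\alpha_n=\max_{k\le n}\max_i a_{k,i}$ and $J_n=[t_{n-1},t_n^+]$.

The prior for the derivative is

$$G(t)=P(t)+\int\varphi_s(t)\sigma(s)\,dW_s,\qquad\varphi_s(t)=\frac{(t-s)_+^{q-1}}{(q-1)!},$$

where $\sigma=\sigma_n$ on $I_n$ and $W$ is a standard Wiener process. The innovation $R_n=G(t_n)-\mathbb E[G(t_n)\mid G(t_1),\dots,G(t_{n-1})]$ has variance $S_n$. For an affine functional $X$ of the process, define

$$E_nX=\mathbb EX+\sum_{1\le j\le n,\ S_j>0}\operatorname{cov}(X,R_j)\,\frac{r_j}{S_j}.\tag{9}$$

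This is the innovation form of (3), so $\hat y_n'=E_nG$. By (6),

$$r_j^2\le a_j^2\le S_j.$$

In particular, $S_j=0$ implies $r_j=0$. Hence $E_nG(t_j)=z_j$ for all $j\le n$, including degenerate steps.

Let $\Pi_nv$ be the polynomial of degree less than $q$ that interpolates $v$ at $t_{n-q+1},\dots,t_n$. Put $\Delta_nv=v(t_n)-(\Pi_{n-1}v)(t_n)$. Both operations also apply to sequences of nodal values.

**Lemma 1.** *For $0\le n\le N$, $t\in J_n$ and $i\ge0$,*

$$h_n^i|(\Pi_nv)^{(i)}(t)|\lesssim\max_{n-q<j\le n}|v(t_j)|.$$

*Proof.* Consider a Lagrange factor $(t-t_k)/(t_j-t_k)$ and let $l=\min(j,k)$. The denominator has modulus at least $h_{l+1}$. By (8), both $|t-t_k|$ and $h_n$ are $\lesssim h_{l+1}$. So the factor and $h_n$ times its derivative are bounded. ∎

Subtracting a constant or a Taylor polynomial before applying Lemma 1 gives

$$|\Delta_nv|\lesssim\max_{n-q<j\le n}|v(t_j)-v(t_{j-1})|,\qquad|\Delta_ng|\lesssim(t_n-t_{n-q})^q\sup_{[t_{n-q},t_n]}|g^{(q)}|,\tag{10}$$

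and

$$\tau_n:=\max_{0\le i\le q}\ \sup_{J_n}h_n^i|(g-\Pi_ng)^{(i)}|\lesssim M_q\max_{k\le n}h_k^q.\tag{11}$$

The norm in $\tau_n$ is taken over all components.

Now set $D_n=\Delta_nG=\int b_n\sigma\,dW$ and $v_n^2=\operatorname{var}D_n$. The kernel $b_n(s)=\Delta_n\varphi_s$ is a multiple of the B-spline supported on $[t_{n-q},t_n]$. The next lemma is a version of the classical stability of the B-spline basis in which the constants do not depend on the weights $\sigma_n$.

**Lemma 2.** *For $k\le n<k+q$, let $\omega_{nk}=\prod_{j=k}^{n-1}\big((t_n-t_j)/h_k\big)$. For all real $c_1,\dots,c_N$,*

$$\operatorname{var}\sum_nc_nD_n\asymp\sum_nc_n^2v_n^2,\qquad v_n^2\asymp\sum_{k=n-q+1}^na_k^2\omega_{nk}^2.\tag{12}$$

*Moreover, $\omega_{nk}\lesssim\omega_{jk}$ for $k\le j\le n<k+q$. In particular, $v_n\lesssim\alpha_n$.*

*Proof.* Only $b_k,\dots,b_{k+q-1}$ are nonzero on $I_k$. Rescale this cell to $[0,1]$, which divides the kernels by $h_k^{q-1}$.

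For $0<s<1$, the function $\varphi_s$ vanishes at all nodes before $t_k$. With $\pi_n(t)=\prod_{j=n-q}^{k-1}(t-t_j)$, the divided differences therefore satisfy

$$\varphi_s[t_{n-q},\dots,t_n]=(\varphi_s/\pi_n)[t_k,\dots,t_n].$$

Newton's error formula and the Leibniz rule give

$$\frac{b_n(s)}{\omega_{nk}}=\sum_{l=k}^nU_{nl}\psi_l(s),\qquad U_{nl}=\pi_n(t_n)\,(1/\pi_n)[t_l,\dots,t_n],\qquad\psi_l(s)=\varphi_s[t_k,\dots,t_l].$$

The interval $[t_k,t_n]$ has bounded length by (8), and each factor of $\pi_n$ is at least one on it. Thus $\pi_n(t_n)/\pi_n$ and its first $q$ derivatives are bounded there. So $U$ is unit lower triangular with bounded entries.

The polynomial $\psi_l$ has degree $q-1-l+k$ and leading coefficient $\pm1/((l-k)!\,(q-1-l+k)!)$. Its other coefficients are polynomials in the bounded nodes $t_k,\dots,t_l$.

The functions $b_n/\omega_{nk}$ thus arise from the monomials through two bounded triangular matrices with bounded inverses. Undoing the rescaling,

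$$\int_{I_k}\Big(\sum_nc_nb_n\Big)^2\asymp h_k^{2q-1}\sum_{n=k}^{k+q-1}c_n^2\omega_{nk}^2.$$

Multiply by $\sigma_k^2$ and sum over $k$. Taking a single nonzero $c_n$ gives the second relation in (12), and the first then follows.

Finally, for $k\le i<j$ we have $t_n-t_i\lesssim h_{i+1}\le t_j-t_i$. The remaining factors of $\omega_{nk}$ are bounded by (8). This proves $\omega_{nk}\lesssim\omega_{jk}$, and $\omega_{kk}=1$ gives $v_n\lesssim\alpha_n$. ∎

### 3.2 Stability through calibration

The variables $D_1,\dots,D_n$ span the same space as the centered $G(t_1),\dots,G(t_n)$. So $R_n$ is $D_n$ minus its projection onto $D_1,\dots,D_{n-1}$, and Lemma 2 gives $S_n\asymp v_n^2$.

Indices with $v_n=0$ are omitted from all matrices and sums below, without renumbering. At such indices, $r_n=\Delta_nz=0$.

Put $\xi_n=R_n/\sqrt{S_n}$ and $\hat r_n=r_n/\sqrt{S_n}$. The $\xi_n$ are orthonormal, and $|\hat r_n|\le1$. Write

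$$D_n/v_n=\sum_jB_{nj}\xi_j.$$

The entries of $B$ are at most one in modulus. They vanish unless $0\le n-j<q$, because $D_n$ involves only noise after $t_{n-q}$.

Exponential decay for inverses of band matrices goes back to Demko [3] and is a standard tool for spline projections [8]. We include the short argument.

**Lemma 3.** *There is $\gamma\in(0,1)$, depending only on $q$ and $\eta$, such that*

$$|(B^{-1})_{nj}|\lesssim\gamma^{|n-j|}.\tag{13}$$

*Furthermore,*

$$|\Delta_nz|\lesssim v_n\lesssim\alpha_n.\tag{14}$$

*Proof.* By Lemma 2, $\Gamma=BB^\top$ has its spectrum in $[C^{-1},C]$ for some $C>1$. In the series $\Gamma^{-1}=C^{-1}\sum_{l\ge0}(I-\Gamma/C)^l$, the $l$th power has norm at most $(1-C^{-2})^l$. Its $(n,j)$ entry vanishes if $|n-j|>lq$. So the entries of $\Gamma^{-1}$ decay exponentially, and so do those of $B^{-1}=B^\top\Gamma^{-1}$.

For (14), use $\Delta_nz=E_nD_n=v_n\sum_jB_{nj}\hat r_j$. ∎

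**Lemma 4.** *Let $1\le k,n\le N$, $t\in I_k$, $0\le i<q$ and $X=h_k^i(G-\Pi_kG)^{(i)}(t)$. Then*

$$|E_nX-E_{n-1}X|\lesssim\gamma^{|n-k|}\alpha_k,\qquad|E_nX|\lesssim\alpha_k.\tag{15}$$

*Proof.* The variable $X$ is centered, with kernel $s\mapsto h_k^i(\varphi_s-\Pi_k\varphi_s)^{(i)}(t)$. This kernel vanishes outside $[t_{k-q},t_k]$. On each cell $I_j$ of that interval it is $\lesssim h_j^{q-1}$, by Lemma 1 and (8). Thus $\operatorname{var}X\lesssim\alpha_k^2$, and $\operatorname{cov}(X,D_j)=0$ unless $|j-k|<q$.

Since $\xi_n=\sum_j(B^{-1})_{nj}D_j/v_j$, we get $|\operatorname{cov}(X,\xi_n)|\lesssim\gamma^{|n-k|}\alpha_k$. Both claims follow from (9) and $|\hat r_n|\le1$. ∎

The next lemma is the key step. It shows that the distant past contributes only an arbitrarily small fraction of the largest scale so far to the current residual.

**Lemma 5.** *For every $\theta>0$ there are $m$ and $C_\theta$, depending only on $\theta,q,\eta$, such that*

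$$|r_n|\le\theta\alpha_n+C_\theta\max_{\max(1,n-m)\le j\le n}|\Delta_jz|.\tag{16}$$

*Proof.* By (9), $\Delta_nz=\sum_jF_{nj}r_j$ with $F_{nj}=\operatorname{cov}(D_n,R_j)/S_j$. The matrix $F$ is unit lower triangular.

Only the cells $I_k$ with $n-q<k\le j$ contribute to this covariance. Cauchy–Schwarz, Lemma 2 and the cellwise estimate in its proof give

$$\operatorname{cov}(D_n,R_j)^2\lesssim S_j\sum_{k=n-q+1}^ja_k^2\omega_{nk}^2\lesssim S_jv_j^2\lesssim S_j^2.$$

So $F$ has bounded entries, and forward substitution yields $|(F^{-1})_{nj}|\le C^{n-j}$.

We also have $(F^{-1})_{nj}=\sqrt{S_n}\,(B^{-1})_{nj}/v_j$. By (13) and (14),

$$|(F^{-1})_{nj}\,\Delta_jz|\lesssim\gamma^{n-j}\alpha_n.$$

In $r_n=\sum_j(F^{-1})_{nj}\Delta_jz$, use the first bound for $j\ge n-m$ and the second for $j<n-m$. The latter terms sum to at most $C\gamma^m\alpha_n$. Choose $m$ with $C\gamma^m\le\theta$. ∎

### 3.3 Convergence order

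The preceding estimates hold in each component, so we return to the maximum norm. Put $u_n=\hat y_n'-g$ and $\nu_n=z_n-g(t_n)$. Then $|\nu_n|\le L\mathcal E_{n-1}$, and $u_n(t_k)=\nu_k$ for $k\le n$. For such $k$,

$$u_n=E_n(G-\Pi_kG)+\Pi_k\nu-(g-\Pi_kg).\tag{17}$$

Lemmas 1 and 4 give, on $I_k$ and for $i<q$,

$$h_k^i|u_n^{(i)}|\lesssim\beta_k:=\alpha_k+\max_{0\le j\le k}\tau_j+L\mathcal E_{k-1}.\tag{18}$$

For $k=n$ this holds on all of $J_n$. Indeed, beyond $t_n$ the first term of (17) is a polynomial of degree less than $q$, and (15) bounds its scaled Taylor coefficients at $t_n$. For $n=0$ that term vanishes. Integrating (18),

$$\mathcal E_n\lesssim\sum_{k=0}^nh_k\beta_k.\tag{19}$$

For a sequence $x$, write $V(x)=\sum_{n=1}^{N-1}|x_{n+1}-x_n|$. For the scales, $V(a)$ denotes the largest such sum over the components.

**Theorem 1.** *For every $q\ge1$, every calibrated run on a mesh satisfying (2) obeys*

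$$\mathcal E_N\le CTe^{CLT}M_q\,\bar h^q.\tag{20}$$

*If $y\in C^{q+2}$, then also*

$$\mathcal E_N\le K\big(\bar h^{q+1}+\bar h^qV(h)+\mathbb I_{q\ge3}\,\bar h\,V(a)\big).\tag{21}$$

*Proof.* Take $\theta=1/(2\Lambda)$ in Lemma 5. The upper bound in (6) lets us absorb the first term of (16), so

$$\alpha_n\lesssim\max_{j\le n}|\Delta_jz|\lesssim M_q\bar h^q+L\mathcal E_{n-1}.$$

By (11), $\beta_n$ has the same bound. The discrete Gronwall inequality applied to (19) proves (20). It also follows that $\alpha_N\le\beta_N\le K\bar h^q$.

For (21), fix $n$ and write $u=u_n$. By (18), the integral of $u$ over a partial cell, or beyond $t_n$ up to $t_n^+$, is at most $K\bar h^{q+1}$. It therefore suffices to bound $\int_0^{t_l}u$ for $l\le n$.

Let $\mathcal B_i$ be the Bernoulli polynomials. On $I_k$, define

$$w(t)=\frac{(-1)^qh_k^q}{q!}\,\mathcal B_q\Big(\frac{t-t_{k-1}}{h_k}\Big).$$

The function $u$ is $C^{q-1}$ and piecewise $C^q$. The Euler–Maclaurin formula on each cell gives

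$$\int_0^{t_l}u=\sum_{k=1}^l\frac{h_k}2(\nu_{k-1}+\nu_k)-\sum_{i=2}^q\frac{\mathcal B_i(0)}{i!}\sum_{k=1}^lh_k^i\big[u^{(i-1)}\big]_{t_{k-1}}^{t_k}+\int_0^{t_l}wu^{(q)}.\tag{22}$$

The first sum is at most $L\sum_{k=1}^nh_k\mathcal E_{k-1}$ in norm. In the second, sum by parts and use (18) together with $|h_{k+1}^i-h_k^i|\lesssim h_k^{i-1}|h_{k+1}-h_k|$. This bounds it by $K\bar h^q(\bar h+V(h))$.

Since $w$ has mean zero on each cell, $|\int_0^{t_l}wg^{(q)}|\le K\bar h^{q+1}$. It remains to treat $(E_nG)^{(q)}$, one component at a time. By (9) and (13),

$$(E_nG)^{(q)}=\sigma^2\sum_{j\le n}c_j\frac{b_j}{v_j},\qquad c_j=\sum_{i\le n}(B^{-1})_{ij}\hat r_i,\qquad|c_j|\lesssim1.$$

So we must bound $\sum_j|Z_j|/v_j$, where $Z_j=\int_0^{t_l}\sigma^2wb_j$.

For $q\le2$, the polynomial $\mathcal B_q$ is orthogonal on $[0,1]$ to all polynomials of degree less than $q$. Every $Z_j$ then vanishes.

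Let $q\ge3$. For a given $j$, take maxima and oscillations (maximum minus minimum) over $j-q<k\le j$, and put $A=\max a_k$. Cauchy–Schwarz gives

$$|Z_j|/v_j\lesssim A\max h_k.$$

We distinguish three cases.

1. If $j>l$, then $Z_j=0$ unless $j<l+q$. These indices contribute at most $K\bar h^{q+1}$.

2. If $j\le l$ and $\max h_k>2\min h_k$, the same inequality gives $|Z_j|/v_j\lesssim A\operatorname{osc}h$.

3. Otherwise, $v_j\gtrsim A$ by (12). Rescaling each cell gives $Z_j=\sum_kh_ka_k^2\Phi_{j-k}$, where the $\Phi_i$ are fixed smooth functions of the ratios $h_k/h_j\in[1/2,2]$. For equal steps, $\sum_i\Phi_i=0$, because the translates of a cardinal B-spline sum to a constant and $\mathcal B_q$ has mean zero. Hence
$$|Z_j|/v_j\lesssim A\operatorname{osc}h+\bar h\operatorname{osc}a.$$

Summing over $j$ and using $A\le K\bar h^q$ gives the right-hand side of (21). Thus $\mathcal E_n$ is bounded by that quantity plus $L\sum_{k=1}^nh_k\mathcal E_{k-1}$. Gronwall's inequality completes the proof. ∎

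**Corollary 1.** *Let $y\in C^{q+2}$ and consider meshes with (2) and $V(h)=O(\bar h)$, for example uniform meshes. Then $\mathcal E_N=O(\bar h^{q+1})$ for the ML rule if $q\le2$, and for the rule (7) for every $q$.*

*Proof.* Under (7), the decreases of $a_n$ sum to at most $\kappa T\alpha_N$. So $V(a)\le(1+2\kappa T)\alpha_N\le K\bar h^q$. Apply (21). ∎

In particular, the third order found in [9] holds for the calibrated IWP(2) filter on the whole interval, with variable steps and without a steady state.

Under its own hypotheses, (20) has the best possible order. On a uniform mesh, take $f(t,y)=h^q\sin^{2q}(\pi t/h)$. Then $M_q\lesssim1$ and all residuals vanish, while the error is a fixed multiple of $Th^q$.

## 4 Error control and step size adaptation

We use the controller of [9, Sec. 4] with unit weights and the test $|r|\le\epsilon$; see also [1, Eq. (30)]. Fix $0<\mu\le\rho<1<\eta$ and a maximal step $H\ge\epsilon^{1/q}$.

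The first trial step is $\epsilon^{1/q}$. A trial step $h$ with residual $r$ is accepted if $|r|\le\epsilon$ and discarded otherwise. In both cases the next trial is

$$\min\Big\{H,\ \eta h,\ h\max\big\{\mu,\ \rho\,(\epsilon/|r|)^{1/(q+1)}\big\}\Big\}.\tag{23}$$

Trials are shortened if they would pass $T$. The scales on accepted steps may follow any rule satisfying (6). Let $\#\mathrm{FE}$ be the number of trials, each of which evaluates $f$ once.

Throughout this section, $f$ is $C^2$ with bounded first and second derivatives. We also assume that $y\in C^{p+1}$ for some $p\ge q$, and that one of the following holds.

**(A)** $H^pM_p\le K_0\epsilon$ for a fixed $K_0$.

**(B)** $p>q$, and $y^{(q+1)},\dots,y^{(p)}$ have no common zero in $[0,T]$.

Some such condition is needed, since a solver can step over a narrow bump in an otherwise constant solution. Finally, we take $H\le H_0$, where $H_0\le1$ is a sufficiently small constant independent of $\epsilon$.

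### 4.1 From local estimates to the global error

Suppose that $n\ge1$ steps have been accepted, and let $\bar h$ be the largest of them. Any further trial can be appended as step $n+1$ with the ML scale. The resulting run is calibrated, so Section 3 applies to it.

**Lemma 6.** *For $0\le k\le n$,*

$$|\nu_{k+1}-\nu_k|\le K\bar h\beta_k.\tag{24}$$

*Proof.* Let $e_k=\hat y_{k-1}(t_k)-y(t_k)$ and $e_0=0$. Then

$$e_{k+1}-e_k=\int_0^{t_k}(u_k-u_{k-1})+\int_{t_k}^{t_{k+1}}u_k,$$

where the first integral is absent for $k=0$. On $I_j$ with $j<k$, the first integrand is $\lesssim\gamma^{k-j}\alpha_j$ by (15) and (17). On the last two cells we use (18). Hence $|e_{k+1}-e_k|\lesssim\bar h\beta_k$.

Now $\nu_k=\Psi(t_k,e_k)$ with $\Psi(t,e)=f(t,y(t)+e)-f(t,y(t))$. This function is $L$-Lipschitz in $e$ and satisfies $|\partial_t\Psi|\le K|e|$. Since $|e_k|\lesssim T\beta_k$ by (19), the claim follows. ∎

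A single difference $\Delta_kg$ may vanish by accident. Several consecutive differences, however, control the interpolation error up to a remainder of order $p$.

**Lemma 7.** *For $p\le k\le n$ and $0\le i\le p$,*

$$\sup_{J_k}h_k^i|(g-\Pi_kg)^{(i)}|\lesssim\max_{k-p<j\le k}|\Delta_jg|+M_p\bar h^p.\tag{25}$$

*Proof.* Let $\tilde P$ interpolate $g$ at the last $p$ nodes up to $t_k$. By (11) with $p$ in place of $q$, the difference $g-\tilde P$ contributes $\lesssim M_p\bar h^p$. Newton's formula gives

$$\tilde P(t)-\Pi_kg(t)=\sum_{l=q}^{p-1}g[t_{k-l},\dots,t_k]\prod_{j=0}^{l-1}(t-t_{k-j}).$$

Put $\delta_{k,l}=h_k\cdots h_{k-l+1}\,|g[t_{k-l},\dots,t_k]|$. On $J_k$, both $|t-t_{k-j}|$ and $h_k$ are $\lesssim h_{k-j}$. So the $l$th term contributes $\lesssim\delta_{k,l}$.

We have $\delta_{j,q}\le|\Delta_jg|$. The recursion for divided differences, with $t_k-t_{k-l}\ge\max(h_k,h_{k-l+1})$, gives $\delta_{k,l}\le\delta_{k,l-1}+\delta_{k-1,l-1}$. Induction on $l$ finishes the proof. ∎

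Let $\tau=\max_{0\le k\le n}\tau_k$. Acceptance implies $\alpha_n\le\Lambda\epsilon$, so (19) and Gronwall's inequality give $\mathcal E_n+\beta_n\le K(\epsilon+\tau)$. By (10), (14) and (24),

$$|\Delta_jg|\le|\Delta_jz|+|\Delta_j\nu|\le C\epsilon+K\bar h(\epsilon+\tau)\qquad(1\le j\le n).$$

Lemma 7 therefore yields, for $p\le k\le n$ and $i\le p$,

$$\sup_{J_k}h_k^i|(g-\Pi_kg)^{(i)}|\le C\epsilon+K\bar h(\epsilon+\tau)+CM_p\bar h^p.\tag{26}$$

For $k<p$ we have $h_k\le\eta^p\epsilon^{1/q}$, and so $\tau_k\le K\epsilon$ by (11). For small $H_0$ we can absorb the term $K\bar h\tau$, which leaves

$$\tau\le K(\epsilon+M_p\bar h^p).$$

Under (A), this is at most $K\epsilon$.

Under (B), choose $k$ with $h_k=\bar h$. If $k<p$, then $\bar h^{p-1}\le\bar h^q\le K\epsilon$. Otherwise, apply (26) with $q\le i<p$. These derivatives of $\Pi_kg$ vanish, while $\max_{q\le i<p}|g^{(i)}|$ has a positive lower bound on $[0,T]$. Hence $\bar h^{p-1}\le K(\epsilon+\bar h^p)$. For small $H_0$, this again gives $\bar h^{p-1}\le K\epsilon$.

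In all cases, and at every stage of the run,

$$\mathcal E_n+\beta_n\le K\epsilon.\tag{27}$$

### 4.2 Termination and cost

We first show that *the step cannot drop abruptly*. A trial step $h$ from $t_n$ has the residual

$$r=\nu_{n+1}-\nu_n-\int_{t_n}^{t_n+h}u_n'.$$

Differentiate (17) with $k=n$. The term $(\Pi_n\nu)'$ depends only on differences of $\nu$. Thus (15), (24) and (27) give

$$|r|\le K\bar h\epsilon+C\,\frac h{h_n}\,(\epsilon+\tau_n).\tag{28}$$

This includes $q=1$, where the first two terms of (17) are constant beyond $t_n$.

For small $H_0$, there is therefore a $\lambda\in(0,1)$, independent of $\epsilon$ and $n$, such that every trial $h\le\lambda h_n$ is accepted. Each rejection multiplies the trial by a factor in $[\mu,\rho]$. So the number of rejections per step is bounded in terms of $\lambda,\rho,\eta$, and

$$h_{n+1}\ge\mu\lambda h_n\quad\text{unless }t_{n+1}=T.\tag{29}$$

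In the first step, Taylor's theorem gives $|r|\le Kh^q$. That step also needs boundedly many trials, and $h_1\ge\epsilon^{1/q}/K$.

Next we show that *the step cannot keep shrinking*. Put $\vartheta=(\rho/\eta)^{q+1}$. Take $m$ from Lemma 5 with $\theta=\vartheta/(4\Lambda)$, and let $m'=m+q$.

Consider $m'$ consecutive steps, the last possibly a trial. Suppose that their lengths are at most $h_*$ and that $|g^{(q)}|\le M$ on them, with $M>0$. By (10), (16), (24) and (27), the last residual satisfies

$$|r|\le\theta\max(\Lambda\epsilon,|r|)+CMh_*^q+K\bar h\epsilon.$$

For small $H_0$, it follows that

$$|r|\le\vartheta\epsilon\qquad\text{if}\qquad h_*=c_*(\epsilon/M)^{1/q},\tag{30}$$

where $c_*>0$ depends only on $q,\eta,\rho,\Lambda$.

Call a step *short* if its length is at most $h_*/\eta$. After $m'$ consecutive short accepted steps, (30) and (23) make the next trial equal to $\min(\eta h_n,H)$, unless it is cut at $T$. This trial lies in $[h_n,h_*]$, so (30) shows that it is accepted.

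Within a run of short steps, the length can thus decrease only during the first $m'$ steps, or in the final step to $T$. Take $M=1+M_q$. By (29), every step except a final one satisfies

$$h_n\ge(\mu\lambda)^{m'}\min(h_1,h_*/\eta)\ge\epsilon^{1/q}/K.\tag{31}$$

So the solver reaches $T$, with $\#\mathrm{FE}\le K\epsilon^{-1/q}$.

Finally, we *localize the count*. Assume (B), fix $H$ and let $\epsilon\to0$. Since $\bar h^{p-1}\le K\epsilon$, we have $\bar h\to0$ and $\bar h^p=o(\epsilon)$. For small $\epsilon$, the cap $H$ is then inactive and (26) gives $\tau_n\le C\epsilon$ for $n\ge p$. By (28), we may take $\lambda=1/C$ for these $n$.

Put $\mathcal I=\int_0^T|g^{(q)}|^{1/q}$, which is positive by (B). The case $i=q$ in the definition of $\tau_n$ gives $\int_{I_n}|g^{(q)}|^{1/q}\le(C\epsilon)^{1/q}$ for $n\ge p$. The first $p$ steps have total length $o(1)$. Hence $\#\mathrm{FE}\gtrsim\mathcal I\epsilon^{-1/q}$.

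For the upper bound, fix a finite partition of $[0,T]$ into intervals $\mathcal J$, and numbers $M_{\mathcal J}>\max_{\mathcal J}|g^{(q)}|$, such that

$$\sum_{\mathcal J}|\mathcal J|\,M_{\mathcal J}^{1/q}\le2\mathcal I.$$

Apply (30) with $M=M_{\mathcal J}$ to the steps contained in $\mathcal J$, leaving out the first $p$ steps of the solver and its last one.

An initial run of short steps in $\mathcal J$ has length bounded independently of $\epsilon$. Indeed, its steps satisfy (31), and after $m'$ of them each is $\eta$ times its predecessor. All later steps in $\mathcal J$ are at least $(\mu\lambda)^{m'}h_*/\eta$. So $\mathcal J$ contains at most $C|\mathcal J|(M_{\mathcal J}/\epsilon)^{1/q}+O(1)$ steps, each needing at most $C$ trials. The omitted steps and those crossing partition points add $O(1)$ trials. Summing over $\mathcal J$ completes the proof of the following theorem.

**Theorem 2.** *Let $q\ge1$, and let $f$ be $C^2$ with bounded first and second derivatives. Let $y\in C^{p+1}$, $p\ge q$, and assume (A) or (B). There are $H_0,K>0$ such that, whenever $\epsilon^{1/q}\le H\le H_0$, the calibrated solver with the controller (23) reaches $T$, and*

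$$\mathcal E_N\le K\epsilon,\qquad\#\mathrm{FE}\le K\epsilon^{-1/q}.$$

*Under (B), for fixed $H$ and all sufficiently small $\epsilon$,*

$$\#\mathrm{FE}\asymp\epsilon^{-1/q}\int_0^T|y^{(q+1)}(t)|^{1/q}\,dt,$$

*with constants that depend only on $p,q,\Lambda,\mu,\rho,\eta$.*

The first two bounds apply, with $H$ independent of $\epsilon$ and for all small $\epsilon$, to every analytic IVP whose solution exists on $[0,T]$. If $y$ is a polynomial, then $M_p=0$ for some $p$, which gives (A). Otherwise $y^{(q+1)}$ has finitely many zeros, each of finite order, which gives (B). The derivative bounds are obtained by cutting off $f$ outside a neighborhood of the solution. For small $\epsilon$ this does not change the run, because all predictions, including rejected ones, lie within $K\epsilon$ of the solution.

### 4.3 An adaptive solver of order $q+1$

**Corollary 2.** *Let $f$ be as in Theorem 2, $y\in C^{q+2}$ and $\kappa\ge0$. In (23), replace the cap $H$ by $(1+\kappa h)h$. Use the rule (7), or the ML rule if $q\le2$. Then, for all sufficiently small $\epsilon$, the solver reaches $T$ and*

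$$\mathcal E_N=O\big(\epsilon^{(q+1)/q}\big)=O\big(\#\mathrm{FE}^{-(q+1)}\big).$$

*Proof.* Every trial is at most $H:=e^{\kappa T}\epsilon^{1/q}$, so (A) holds with $p=q$. After a residual with $|r|\le\vartheta\epsilon$, the next trial still lies in $[h_n,\eta h_n]$, unless it is cut at $T$. The arguments up to (31) therefore remain valid, and $\#\mathrm{FE}\le K\epsilon^{-1/q}$.

The increases of $h_n$ sum to at most $\kappa\sum_nh_n^2\le\kappa T\bar h$. Hence $V(h)\le(1+2\kappa T)\bar h$, and Corollary 1 applies with $\bar h\le H$. ∎

## 5 Conclusions

We extended the order analysis of Schober, Särkkä and Hennig from the steady-state IWP(2) filter to the locally calibrated, step-controlled solver with any number of derivatives. Calibration is itself a source of stability. By Lemma 5, it prevents large residuals from sustaining themselves, even on meshes where a constant diffusion fails.

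The results assume exact initial derivatives and the Jacobian-free update (3), and the constants are not uniform in stiffness. We treated the test $|r|\le\epsilon$, but not the alternative $|r|\le\epsilon h$ of [9]. Two questions remain open: whether the unmodified ML rule has order $q+1$ for $q\ge3$, and whether Corollary 2 holds without the limit on step growth. By (21), it would suffice to bound the variation of the scales and steps that the unmodified rules produce.
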